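# Optimal Order of Controller-to-Observer Transmissions in Extended State Observer Based Vehicle Platoons With Fixed Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonlinear platoon controller of Liu, Li and Gu, each follower sends samples of its control input to its own extended state observer (ESO). We ask how many samples are needed to keep all $N$ followers within a small tolerance $\Delta$ of the leader's motion. The feedback gains are fixed, each observer is at least as fast as the filters of its controller, and the platoon starts from steady cruising. First, for Lipschitz leader inputs and disturbances, we construct a schedule of bursts that uses $O(N\ln N/\Delta)$ transmissions per unit time. It needs a common clock and filter constants that decrease slightly faster than $1/i$ along the platoon. Then we exhibit one leader maneuver on which every choice of transmission instants needs $\Omega(N\ln N/\Delta)$ transmissions. On the same maneuver, fixed-threshold triggering and periodic sampling need $\Omega(N^2/\Delta)$, however they are tuned. Finally, for followers with equal input gains, we find the exact leading constant in the number of transmissions below which the last vehicle almost fails to react to this maneuver.

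**Keywords:** Platoon control; Extended state observer; Event-triggered transmission; Burst sampling; String stability

## 1. Introduction

A tight platoon is useful only if a maneuver of the leader reaches the last vehicle without serious distortion. Under the constant spacing policy, with on-board sensing alone, this becomes harder as the platoon grows.

The resulting limitations have been studied from several sides. Seiler et al. (2004) showed that identical linear predecessor-following controllers amplify disturbances. Khatir and Davison (2004) and Pates (2024) limited this amplification with non-identical linear controllers. Farnam and Sarlette (2018) proved impossibility results for identical nonlinear discrete-time controllers with relative measurements and a fixed time step.

Event triggering is a standard way to save communication. It was combined with string stability by Dolk et al. (2017) and with ESOs by Huang et al. (2018). Threshold sampling outperforms periodic sampling in the scalar problem of Åström and Bernhardsson (2002), whereas Meister et al. (2022) found the opposite for consensus among many noisy integrators.

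The closest work is Liu et al. (2022). They combined an ESO (Han, 2009) with dynamic surface control (Swaroop et al., 2000) and placed a threshold trigger on the link from the controller to the observer. The actuator receives the true input, while the observer receives a held copy. They bounded the spacing errors and excluded Zeno behavior. Their analysis does not say how much traffic this link has to carry, or whether a threshold uses it well. We know of no earlier answer to either question.

In this paper, we answer both for fixed gains, fast observers and a platoon that starts from steady cruising. A transmission on this link does not remove the effect of the stale sample. It performs one step of a fixed-point iteration, and the residuals of these iterations accumulate along the platoon. We therefore let the followers transmit in short bursts, one vehicle after another, with $O(\ln i)$ samples in a burst of vehicle $i$.

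The analysis compares the nonlinear platoon with a positive linear system that measures the age of the leader's information at each vehicle. It shows that $N\ln N/\Delta$ is the optimal order of the number of transmissions. Fixed thresholds and periodic sampling lose a factor of order at least $N/\ln N$.

Three earlier ideas enter the argument. Nonnegative impulse responses are a classical tool for peak-norm string stability (Eyre et al., 1998). The notion of age is adapted from Kaul et al. (2012). The logarithm has a counterpart in the block length needed by relays in a cascade of noisy channels (Niesen et al., 2007), although our links are noiseless and none of them connects two vehicles.

Section 2 states the problem and Section 3 describes the transmission mechanism. Section 4 contains the results, Section 5 evaluates them for a set of vehicle data, and Section 6 concludes. All proofs are in the appendices.

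## 2. Problem formulation

The leader and the followers $i=1,\dots,N$ obey

$$
\dot p_0=v_0,\qquad \dot v_0=a_0,\qquad \tau_0\dot a_0=-a_0+u_0, \tag{1}
$$

$$
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \dot a_i=f_i(v_i,a_i)+b_iu_i+\sigma_i, \tag{2}
$$

where $b_i=1/(m_i\tau_i)$ and

$$
f_i(v,a)=-\frac{a}{\tau_i}-\frac{c_iv^2}{m_i\tau_i}-\frac{g\mu_i}{\tau_i}-\frac{2c_iva}{m_i}.
$$

The mass $m_i$, inertial lag $\tau_i$, drag coefficient $c_i$, rolling coefficient $\mu_i$ and disturbance $\sigma_i$ are unknown. With desired gaps $r_i$, the spacing errors are $e_i=p_{i-1}-p_i-r_i$.

Let $\mathcal N_i(t)$ be the number of samples that follower $i$ sends to its observer in $(0,t]$, and let $\mathcal N(t)=\sum_i\mathcal N_i(t)$. We pursue two objectives.

**A. String stability with accuracy $\Delta$:** for all $i\le N$ and $t\ge0$,

$$
|e_1+\dots+e_i|+|v_i-v_0|+|a_i-a_0|\le\Delta .
$$

**B. Economy:** subject to A, the count $\mathcal N(t)$ is as small as possible.

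**Remark 1.** Objective A gives $|e_i|\le2\Delta$, so it excludes collisions when $2\Delta<\min_i r_i$. It is stronger than the spacing bound of Liu et al. (2022), which allows the deviation from the leader to grow with $i$. Our lower bounds use only the velocity error of the last vehicle at one instant.

## 3. Distributed control law and burst transmission mechanism

We use the control law of Liu et al. (2022), with the same positive gains $k_1,k_2,k_3,h_1,h_2,\hat b$ for all followers. Put $h=h_2/h_1$. After their two filter states are multiplied by $h_1$ and $h_2$, the controller reads

$$
\begin{aligned}
\kappa_{1i}\dot\beta_i+\beta_i&=v_{i-1}+k_1e_i,\\
\kappa_{2i}\dot\omega_i+\omega_i&=\dot\beta_i-k_2(v_i-\beta_i)+h_1^2e_i,\\
\nu_i&=\dot\omega_i-k_3(a_i-\omega_i)-h^2(v_i-\beta_i),\\
\hat b u_i&=\nu_i-\hat q_i .
\end{aligned} \tag{3}
$$

The ESO is

$$
\dot s_i=-l_is_i-l_i^2a_i-l_i\hat b\gamma_i,\qquad \hat q_i=s_i+l_ia_i,\qquad \gamma_i(t)=u_i(\pi_i(t)). \tag{4}
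$$

Here $\pi_i(t)$ is the latest transmission instant of follower $i$ in $(0,t]$, or $0$ if there is none. The instants form a locally finite set. In the threshold mechanism of Liu et al. they are generated, starting from time $0$, by

$$
t^i_{k+1}=\inf\{t>t^i_k:\ |u_i(t)-u_i(t^i_k)|\ge M_i\},\qquad M_i>0. \tag{5}
$$

Write

$$
\varepsilon_i=\kappa_{1i}+\kappa_{2i},\qquad \lambda_i=\frac{\hat b}{b_i+\hat b}\in(0,1).
$$

The following approximation motivates our mechanism and is not used in the proofs. A fast observer gives $\hat q_i\approx\dot a_i-\hat b\gamma_i$, and hence

$$
u_i\approx(1-\lambda_i)\frac{\nu_i-f_i-\sigma_i}{b_i}+\lambda_i\gamma_i .
$$

Each update $\gamma_i\leftarrow u_i$ thus multiplies the distance to the ideal input by $\lambda_i$. This factor is $1/2$ even when $b_i$ is known and $\hat b=b_i$. So a follower should wait until its predecessor has settled and then make several updates in a row.

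**Step 1.** Choose a period $P>0$, a number $\alpha\ge1$ and positive integers $n_i$.

**Step 2.** Assign consecutive time slots to the followers by setting

$$
S_0=0,\qquad S_i=S_{i-1}+2n_i\alpha\varepsilon_i .
$$

**Step 3.** Follower $i$ waits during the first half of its slot and transmits during the second half, at the instants

$$
kP+S_i-j\alpha\varepsilon_i,\qquad j=0,\dots,n_i,\quad k=1,2,\dots \tag{6}
$$

The followers share a clock and know their slots. They exchange no messages with each other.

## 4. Stability and transmission analysis of the platoon

The following assumptions hold throughout.

**A1.** The leader input is Lipschitz, with $|u_0|\le\bar u_0$, $|\dot u_0|\le\bar u_1$ and $|v_0|\le\bar v_0$.

**A2.** The disturbances are Lipschitz, with $|\sigma_i|\le\bar\sigma_1$ and $|\dot\sigma_i|\le\bar\sigma_2$.

**A3.** The parameters $m_i,\tau_i$ lie in a fixed compact subset of $(0,\infty)$, and $c_i,\mu_i$ lie in a fixed bounded set. In particular, $0<\underline\lambda\le\lambda_i\le\bar\lambda<1$.

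**A4.** For $t\le0$ the closed loop cruises in equilibrium at a speed $v^*$ with $|v^*|<\bar v_0$. That is, $v_0=v_i=\beta_i=v^*$, $u_0=a_0=a_i=e_i=\omega_i=0$, $\sigma_i=\sigma_i(0)$, and $u_i=\gamma_i=-\hat q_i/\hat b=-(f_i(v^*,0)+\sigma_i(0))/b_i$.

**A5.** The observer is at least as fast as the filters: $l_i\min\{\kappa_{1i},\kappa_{2i}\}\ge1$.

We call a positive constant *uniform* if it depends only on the six gains, on $\tau_0$ and $v^*$, and on the bounds in A1–A3. It is then independent of $N$, $\Delta$, $\kappa_{1i}$, $\kappa_{2i}$, $l_i$ and the transmission instants. The symbols $c,C,C_0,C_1,\dots$ denote uniform constants.

Let $D=d/dt$ and $t_+=\max\{t,0\}$, and let a tilde denote deviation from equilibrium. Define

$$
\chi(s)=(s+k_1)(s+k_2)(s+k_3)+h_1^2(s+k_3)+h^2(s+k_1),
$$

$$
x_i=p_i-p_i(0)-v^*t,\qquad y_i=\chi(D)x_i .
$$

The polynomial $\chi$ is Hurwitz, being the characteristic polynomial of $-\mathrm{diag}(k_1,k_2,k_3)$ plus a tridiagonal skew-symmetric matrix with superdiagonal $(h_1,h)$. Hence, for $x\in C^3$ vanishing at negative times,

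$$
\sup_{[0,t]}|D^jx|\le C_\chi\sup_{[0,t]}|\chi(D)x|,\qquad j=0,1,2,3. \tag{7}
$$

For follower $i$, introduce the causal filters

$$
F_j=(1+\kappa_{ji}D)^{-1},\qquad G_j=\kappa_{ji}(1+D/l_i)F_j,\qquad H_i=(1+D/l_i)F_1F_2 .
$$

Since $G_j=1/l_i+(\kappa_{ji}-1/l_i)F_j$, Assumption A5 makes $G_j/\kappa_{ji}$ a convex combination of the identity and $F_j$. Therefore $(H_iz)(t)=\mathbb E\,z(t-\xi_i)$ for a random delay $\xi_i\ge0$. If $E_1,E_2$ are independent standard exponential variables, then in the stochastic order

$$
\kappa_{ji}E_j\ \le_{\rm st}\ \xi_i\ \le_{\rm st}\ \kappa_{1i}E_1+\kappa_{2i}E_2,\qquad j=1,2. \tag{8}
$$

For a family $W=(W_0,\dots,W_N)$ of locally Lipschitz functions, bounded at negative times, put

$$
(\mathcal L_iW)(t)=\frac{\lambda_i}{l_i}\dot W_i(t)+W_i(t)-(1-\lambda_i)(H_iW_{i-1})(t)-\lambda_iW_i(\pi_i(t)),\qquad t>0 .
$$

Relations involving derivatives are understood almost everywhere. If all members of $W$ equal the same constant, then $\mathcal L_iW=0$. If they all equal $t_+$, then $\mathcal L_iW$ equals

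$$
\zeta_i(t)=\frac{\lambda_i}{l_i}+(1-\lambda_i)\theta_i(t)+\lambda_i(t-\pi_i(t)),\qquad \theta_i(t)=\mathbb E\min\{t,\xi_i\}.
$$

The first lemma reduces the nonlinear loop to the operators $\mathcal L_i$.

**Lemma 1.** *There are continuous functions $\phi_i$ and $R_i$, with $\phi_i(0)=0$, such that*

$$
y_i=b_i\tilde u_i+\phi_i,\qquad \hat b\,(u_i-\gamma_i+\dot u_i/l_i)+y_i=H_iy_{i-1}+R_i . \tag{9}
$$

*Suppose that the first three derivatives of $x_{i-1}$ and $x_i$ are bounded by $X$ on $[0,t_1]$. Then, for every $\Lambda\ge C_0(X+X^2+\|\dot\sigma_i\|_\infty)$,*

$$
|\dot\phi_i|\le\frac\Lambda2,\qquad |R_i|\le\frac{\underline\lambda\Lambda}{2}\Big(\frac1{l_i}+\theta_i\Big),\qquad |\mathcal L_iy|\le\Lambda\zeta_i\qquad\text{on }(0,t_1]. \tag{10}
$$

The second lemma bounds the fraction of a signal that can pass through one vehicle.

**Lemma 2.** *Let $0\le t_0<t_1$ and $B\ge0$. Suppose that $W_{i-1}\le B$ up to time $t_1$, that $W_i\le0$ up to time $t_0$, and that $\mathcal L_iW\le0$ on $(t_0,t_1]$. If follower $i$ transmits at most $n$ times in $(t_0,t_1]$, then*

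$$
W_i\le(1-\lambda_i^{n+1})B\qquad\text{up to time }t_1 .
$$

Appendix A proves both lemmas. We refer to the case $B=0$, applied successively to $i=1,\dots,N$, as *comparison*.

Define $Z_0=t_+$, and define $Z_i$ by $\mathcal L_iZ=0$ for $t>0$ and $Z_i=0$ for $t\le0$. The *age* at vehicle $i$ is $A_i=t_+-Z_i$. By linearity and comparison,

$$
\mathcal L_iA=\zeta_i,\qquad 0\le Z_i\le t_+,\qquad 0\le A_i\le t_+ . \tag{11}
$$

Bursts keep the age bounded along the whole platoon, which gives the first theorem.

**Theorem 1.** *Under A1–A5, there are uniform constants $P_0$ and $C$ with the following property. Let the platoon (1)–(4) use the schedule (6), designed according to Conditions C1 and C2.*

*C1. $n_i=\lceil\ln(12i^2)/\ln(1/\rho)\rceil$, where $\rho=\bar\lambda+(1-\bar\lambda)\mathrm e^{-\alpha}$.*

*C2. $S_N\le P\le P_0$.*

*Then the solution exists for all $t\ge0$, objective A holds with $\Delta=CP$, and*

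$$
|u_i(t)|\le C,\qquad \mathcal N_i(t)\le(n_i+1)\,t/P .
$$

*In particular, every $\Delta\le CP_0$ is attained with $\mathcal N(t)=O(tN\ln(\mathrm eN)/\Delta)$.*

See Appendix B for the proof.

**Remark 2.** With $\alpha=1$ and a small $c$, the choice

$$
\kappa_{1i}=\kappa_{2i}=\frac1{l_i}=\frac{cP}{i\ln^3(i+1)}
$$

gives $S_N\le P$ for every $N$, so vehicles can be appended without retuning. For common gains, Conditions C2 and C3 of Liu et al. (2022) imply

$$
\kappa_{1i}\le\min\{\kappa_{1,i-1}/\sqrt3,\ \tfrac43k_1\kappa_{1,i-1}^2\},
$$

which is doubly exponential decay. Their theorem, on the other hand, allows initial errors and a discontinuous leader input.

The converse results use a single test maneuver, without disturbances.

**Theorem 2.** *Under A3–A5, there are uniform constants $T,\Delta_0,c,C$ and one leader input satisfying A1, depending only on the same data, with the following property. Apply this input with $\sigma_i\equiv0$ and arbitrary transmission instants, and suppose that*

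$$
|v_N(T)-v_0(T)|\le\Delta\le\Delta_0 .
$$

*(i) The total count satisfies $\mathcal N(T)\ge cN\ln(\mathrm eN)/\Delta$.*

*(ii) Let $d_i$ be the shortest time between two transmissions of follower $i$ in $(0,T]$, with $d_i=\infty$ if there are fewer than two. Then $\sum_i(\varepsilon_i+d_i)\le C\Delta$.*

*(iii) If every follower transmits periodically, with its own period and phase, then $\mathcal N(T)\ge cN^2/\Delta$.*

*(iv) If every follower uses the threshold mechanism (5), then $\sum_iM_i\le C\Delta$ and $\mathcal N(T)\ge cN^2/\Delta$.*

See Appendix C for the proof. Part (i) covers dynamic, centralized and even noncausal choices of the instants. Together with Theorem 1, it shows that for small $\Delta$ the least worst-case value of $\mathcal N(T)$ compatible with objective A is

$$
\Theta\big(N\ln(\mathrm eN)/\Delta\big).
$$

Part (ii) shows that short gaps between transmissions are unavoidable. It also shows that the filter constants in Remark 2 are optimal up to logarithmic factors.

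The last result identifies the base of the logarithm.

**Theorem 3.** *Assume A3–A5 and $b_i=b$ for all $i$. Apply the maneuver of Theorem 2 with $\sigma_i\equiv0$. Fix $\eta\in(0,1)$ and put*

$$
\mathcal N^*=\frac{N\ln N}{\ln(1+b/\hat b)} .
$$

*(i) If $\mathcal N(T)\le(1-\eta)\mathcal N^*$, then $\sup_{[0,T]}|v_N-v^*|\le C\exp(-cN^\eta)$.*

*(ii) For all sufficiently large $N$, there are filter constants, observer gains and a schedule (6) for which $\mathcal N(T)\le(1+\eta)\mathcal N^*$ and $v_N(T)-v^*\ge c$.*

See Appendix D for the proof. Below the critical count, the last vehicle essentially keeps cruising throughout $[0,T]$, however fast the filters and observers are.

## 5. Numerical example

We evaluate the formulas for the data of Liu et al. (2022): $m_i\in[1500,2000]$, $\tau_i\in[0.2,0.4]$ and $\hat b=0.003$. Then $\bar\lambda=12/17$, and $\alpha=3$ gives $\rho\approx0.7205$.

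| $i$ or $N$ | 10 | 100 | 1000 |
|---|---|---|---|
| Samples per period of follower $i$ in Theorem 1 | 23 | 37 | 51 |
| $\mathcal N^*/N$ in Theorem 3, for $b=1/800$ | 6.6 | 13.2 | 19.8 |

A tenfold increase of the index costs about 14 additional samples per period. These values are not simulation results. The constants in Theorem 2 are not optimized, so we claim the advantage over thresholds only for long platoons.

## 6. Conclusion

For the ESO based control law with fixed gains and under A1–A5, the optimal number of controller-to-observer transmissions has order $N\ln N/\Delta$. Consecutive bursts attain this order. Fixed thresholds and periodic sampling need at least order $N^2/\Delta$.

The lower bounds do not cover gains that vary with $N$, or messages other than the current control input. The burst schedule assumes a common clock and exact measurements. Whether a local trigger without a common clock can attain a near-linear count remains open.

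## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We drop the index $i$ and mark the predecessor by a minus sign. Let $K(s)=\chi(s)-s^3$. By (2), the first identity in (9) holds with

$$
\phi=K(D)x+f(v,a)-f(v^*,0)+\sigma-\sigma(0).
$$

Since $K$ and $f$ have degree at most two, $|\dot\phi|\le C(X+X^2)+|\dot\sigma|$.

Eliminating $\beta$ and $\omega$ from (3) gives $\nu=Ux_--Vx$, where

$$
\begin{aligned}
U&=F_1F_2(D+k_1)(D+k_2)(D+k_3)+h_1^2F_2(D+k_3)+h^2F_1(D+k_1),\\
V&=k_1F_1F_2(D+k_2)(D+k_3)+F_2(D+k_3)(k_2D+h_1^2)+h^2k_1F_1+k_3D^2+h^2D .
\end{aligned}
$$

If $F_1$ and $F_2$ are replaced by $1$, then $U$ becomes $\chi(D)$ and $V$ becomes $K(D)$.

By (4), $(1+D/l)\hat q=\dot a-\hat b\gamma$. Hence

$$
\hat b(u-\gamma+\dot u/l)=(1+D/l)\nu-D^3x .
$$

This is the second identity in (9), with

$$
R=(1+D/l)\big[(U-F_1F_2\chi(D))x_-+(K(D)-V)x\big]-K(D)\dot x/l .
$$

Using $(1+D/l)(1-F_j)=G_jD$ and $1-F_1F_2=(1-F_1)+F_1(1-F_2)$, we obtain

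$$
\begin{aligned}
R={}&\big[h_1^2G_1F_2(D+k_3)+h^2G_2F_1(D+k_1)\big]\dot x_-\\
&+\big[k_1(G_1+G_2F_1)(D+k_2)(D+k_3)+G_2(D+k_3)(k_2D+h_1^2)+h^2k_1G_1-K(D)/l\big]\dot x .
\end{aligned}
$$

Every polynomial here has degree at most two, and $F_j$ does not increase supremum norms. By (8), the mass of the kernel of $G_j$ on $[0,t]$ is at most

$$
1/l+\kappa_j(1-\mathrm e^{-t/\kappa_j})\le1/l+\theta(t).
$$

Thus $|R|\le CX(1/l+\theta)$. The first two bounds in (10) follow when $C_0$ is large enough.

Multiply the second identity in (9) by $1-\lambda$ and use $(1-\lambda)\hat b=\lambda b$. This gives

$$
\frac\lambda l\dot y+y=(1-\lambda)Hy_-+\lambda(b\tilde\gamma+\phi)+Q, \tag{A.1}
$$

where $Q=(1-\lambda)R+\lambda\dot\phi/l$ satisfies

$$
|Q|\le\Lambda\big(\lambda/l+(1-\lambda)\theta\big). \tag{A.2}
$$

Finally, $b\tilde\gamma(t)+\phi(t)=y(\pi(t))+\phi(t)-\phi(\pi(t))$. The last bound in (10) follows. ∎

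**Proof of Lemma 2.** Put $B_j=(1-\lambda_i^{j+1})B$. This sequence is nondecreasing, with $B_{-1}=0$ and $B_j=(1-\lambda_i)B+\lambda_iB_{j-1}$.

The transmissions divide $(t_0,t_1]$ into pieces numbered $j=0,1,\dots$, with $j\le n$. Suppose that $W_i\le B_{j-1}$ up to the start of piece $j$. Then $W_i(\pi_i(t))\le B_{j-1}$ inside that piece, so

$$
(\lambda_i/l_i)\dot W_i+W_i\le B_j .
$$

Hence $W_i\le B_j$ up to the end of the piece. Induction on $j$ finishes the proof. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *Consider the schedule (6) with $S_N\le P$. Let $\rho<1$ satisfy $\rho\ge\lambda_i+(1-\lambda_i)\mathrm e^{-\alpha}$ and $\rho^{n_i}\le1/2$ for all $i$. Put $\Sigma_i=6\sum_{j\le i}\rho^{n_j}$. Then, for every integer $k$,*

$$
Z_i(t)\ge(k-\Sigma_i)P\qquad\text{for }t\ge kP+S_i . \tag{B.1}
$$

**Proof.** The claim holds for $i=0$. Assume it for $i-1$, and write

$$
\delta=\rho^{n_i},\qquad d=n_i\alpha\varepsilon_i,\qquad t_k=kP+S_{i-1}+d .
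$$

For $k\ge1$, the $k$th burst of follower $i$ starts at $t_k$ and ends at $kP+S_i$.

Let $J$ be the number of integers $j\ge0$ with $\xi_i>d+jP$. By (8), $\Pr(\xi_i>z)\le2\mathrm e^{-z/\varepsilon_i}$. Since $P\ge\varepsilon_i$ and $\mathrm e^{-\alpha}\le\rho$,

$$
\mathbb EJ\le\frac{2\mathrm e^{-n_i\alpha}}{1-\mathrm e^{-1}}\le4\delta .
$$

If $t\ge t_k$, then $t-\xi_i\ge(k-J)P+S_{i-1}$. The induction hypothesis therefore gives

$$
(H_iZ_{i-1})(t)\ge z_k:=(k-\Sigma_{i-1}-4\delta)P,\qquad t\ge t_k .
$$

Let $t'\ge t_k$ be a transmission instant. Integrating $\mathcal L_iZ=0$ from $t'$ gives, up to the next transmission,

$$
(z_k-Z_i(t))_+\le\Big(\lambda_i+(1-\lambda_i)\mathrm e^{-l_i(t-t')/\lambda_i}\Big)(z_k-Z_i(t'))_+ . \tag{B.2}
$$

The factor never exceeds $1$. When $t-t'=\alpha\varepsilon_i$, it is at most $\rho$ by A5.

We now show that $(z_k-Z_i(t))_+\le2\delta P$ for $t\ge kP+S_i$. For $k\le0$ this follows from $z_k\le0\le Z_i$. Suppose that $k\ge1$ and that the bound holds for $k-1$. Since $t_k\ge(k-1)P+S_i$,

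$$
(z_k-Z_i(t_k))_+\le P+2\delta P\le2P .
$$

By (B.2), the burst reduces this quantity to at most $2\delta P$, and the bound persists afterwards. Since $z_k-2\delta P=(k-\Sigma_i)P$, this proves (B.1). ∎

**Proof of Theorem 1.** Condition C1 gives $\Sigma_i\le\frac12\sum_{j\ge1}j^{-2}<1$. Taking $k=\lfloor(t-S_i)/P\rfloor$ in Lemma 3 yields

$$
A_i\le P+S_i+\Sigma_iP\le3P .
$$

By A1, the first four derivatives of $x_0$ are bounded by a uniform constant $X_0$. So $y_0$ has a uniform Lipschitz constant $L_0$, and it vanishes for $t\le0$. Consequently, $\mathcal L_i$ applied to the family $(y_0,\dots,y_0)$ is bounded in absolute value by $L_0\zeta_i$.

As long as $\max_i|y_i-y_0|\le1$, inequality (7) lets us apply Lemma 1 with $X=X_0+C_\chi$ and a uniform $\Lambda$. By (11), the families

$$
W_i=\pm(y_i-y_0)-(\Lambda+L_0)A_i
$$

satisfy $W_0=0$ and $\mathcal L_iW\le0$. Comparison gives

$$
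|y_i-y_0|\le3(\Lambda+L_0)P . \tag{B.3}
$$

Set $P_0=1/(6(\Lambda+L_0))$. The right side of (B.3) is then at most $1/2$, so by continuity (B.3) holds on the whole interval of existence.

Since $x_0-x_i=e_1+\dots+e_i$, inequality (7) turns (B.3) into objective A with $\Delta=CP$. It also bounds $v_i$, $a_i$ and $\dot a_i$ uniformly, and hence bounds $u_i$ by (2). The remaining states are stable filters of bounded signals, so the solution is global. Finally, at most $t/P$ bursts start in $(0,t]$, and each contains $n_i+1$ transmissions. Taking $\alpha=1$ gives the stated order. ∎

## Appendix C. Proof of Theorem 2

Let $\sigma_i\equiv0$. By (7), if $|y_{i-1}|,|y_i|\le Y\le2$ on $[0,t_1]$, then (10) holds for every

$$
\Lambda\ge C_1Y,\qquad C_1=C_0C_\chi(1+2C_\chi). \tag{C.1}
$$

Let $w$ be the impulse response of $s/\chi(s)$. Since $w(0)=0$ and $\dot w(0)=1$, we can choose $T\in(0,1]$ such that

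$$
C_1T\le1/100,\qquad t/2\le w(t)\le3t/2\quad\text{on }[0,T].
$$

Define the test maneuver by

$$
\chi(D)x_0=L\min\{t_+,T\},\qquad u_0=\tau_0D^3x_0+D^2x_0 .
$$

The first four derivatives of $x_0$ are $O(L)$ for all time. We fix a uniform $L\in(0,1]$ small enough for A1 to hold.

**The error is controlled by the age.** Consider an interval $[0,t_1]\subset[0,T]$ on which all $|y_i|\le2LT$. There (10) holds with $\Lambda=L/50$. Comparison applied to $\pm(y_i-LZ_i)-\Lambda A_i$ gives

$$
|y_i-LZ_i|\le\Lambda A_i . \tag{C.2}
$$

In particular, $|y_i|\le L(Z_i+A_i)=Lt$. By continuation, the solution exists on $[0,T]$ and satisfies $|y_i|\le LT$. By (C.1), both (10) and (C.2) then hold on $[0,T]$ with $\Lambda=L/100$. We use this value from now on.

It follows from (C.2) that $y_0-y_N\ge LA_N/2$. Moreover,

$$
\Delta\ge v_0(T)-v_N(T)=\int_0^Tw(T-t)\,(y_0-y_N)(t)\,dt . \tag{C.3}
$$

Since $w(T-t)\ge T/4$ for $t\le T/2$, we conclude that

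$$
\int_0^{T/2}A_N(t)\,dt\le C_2\Delta,\qquad C_2=\frac{8}{LT}. \tag{C.4}
$$

Below, $\Delta_0$ is decreased finitely many times.

**Proof of (i).** Divide $(0,T/2]$ into $J$ equal intervals. For one such interval, with left endpoint $t_0$, let $j_i$ be the number of transmissions of follower $i$ in it. Call the interval *sparse* if

$$
\sum_i\lambda_i^{j_i+1}\ge\underline\lambda/\mathrm e .
$$

For $t$ in the interval, apply Lemma 2 successively to $W_i=Z_i-t_0$, starting from $B=t-t_0$. This gives

$$
Z_N(t)-t_0\le(t-t_0)\prod_i(1-\lambda_i^{j_i+1}).
$$

On a sparse interval, therefore, $A_N(t)\ge(1-\mathrm e^{-\underline\lambda/\mathrm e})(t-t_0)$. Each sparse interval contributes at least $c/J^2$ to (C.4), so at most $C_3\Delta J^2$ intervals are sparse.

Choose $J=\lfloor1/(2C_3\Delta)\rfloor$. For small $\Delta$, at least $J/2\ge c/\Delta$ intervals are not sparse. On each of them, convexity gives

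$$
\underline\lambda/\mathrm e>\sum_i\underline\lambda^{\,j_i+1}\ge N\,\underline\lambda^{\,1+\frac1N\sum_ij_i}.
$$

Hence $\sum_ij_i>N\ln(\mathrm eN)/\ln(1/\underline\lambda)$. Summing over these intervals proves (i).

**Proof of (ii).** Fix $t^*\in(0,T]$. Suppose that $Z_{i-1}(t)\le B\mathrm e^{t/t^*}$ for $t\le T$. By (8),

$$
(H_iZ_{i-1})(t)\le B'\mathrm e^{t/t^*},\qquad B'=\frac{B}{1+\varepsilon_i/(2t^*)} .
$$

Let $t'$ be $0$ or a transmission instant of follower $i$. If $Z_i(t')\le B'\mathrm e^{t'/t^*}$, then $\mathcal L_iZ=0$ implies that, up to and including the next transmission,

$$
Z_i(t)\le(1-\lambda_i)B'\mathrm e^{t/t^*}+\lambda_iZ_i(t')\le B'\mathrm e^{t/t^*}. \tag{C.5}
$$

By induction, (C.5) holds for every such $t'$. Transmissions are at least $d_i$ apart and $Z_i(0)=0$. So (C.5) gives, at every such $t'$,

$$
Z_i(t')\le\big(1-\lambda_i(1-\mathrm e^{-d_i/t^*})\big)B'\mathrm e^{t'/t^*}.
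$$

Substitute this into (C.5) and use $t^*\le1$. We obtain

$$
Z_i(t)\le q_iB\mathrm e^{t/t^*},\qquad q_i=\frac{1-\underline\lambda^2(1-\mathrm e^{-d_i})}{1+\varepsilon_i/2}.
$$

Now $Z_0(t)=t_+\le(t^*/\mathrm e)\,\mathrm e^{t/t^*}$. Iterating over $i$ and evaluating at $t^*$ gives

$$
A_N(t^*)\ge t^*\Big(1-\prod_iq_i\Big).
$$

By (C.4), $1-\prod_iq_i\le C\Delta$, so $\sum_i\ln(1/q_i)\le C\Delta$ for small $\Delta$. Also $\ln(1/q_i)\ge c\min\{1,\varepsilon_i+d_i\}$. For small $\Delta$ none of these minima equals $1$, and (ii) follows.

**Proof of (iii).** By (ii), each $d_i$ is finite, so it equals the period of follower $i$. Hence $\mathcal N_i(T)+1\ge T/d_i$. The Cauchy–Schwarz inequality gives

$$
\mathcal N(T)+N\ge\frac{TN^2}{\sum_id_i}\ge\frac{cN^2}{\Delta}.
$$

For small $\Delta$, the term $N$ can be absorbed.

**Proof of (iv).** Put $W_i=y_i-\Lambda t_+$ and $B_i(t)=\sup_{t'\le t}W_i(t')\ge0$. By (10), $\mathcal L_iW\le0$, so Lemma 2 gives $B_i\le B_{i-1}$.

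Let $I=\{i:\hat bM_i\ge\Lambda/l_i\}$. By A5 and (ii),

$$
\sum_{i\notin I}M_i\le C\sum_i\varepsilon_i\le C\Delta .
$$

We claim that, for $i\in I$ and $0\le t\le T$,

$$
B_i(t)\le B_{i-1}(t)-\underline\lambda\min\{B_{i-1}(t),\ \hat bM_i/2\}. \tag{C.6}
$$

Fix $t$ and write $B=B_{i-1}(t)$. Consider

$$
\Gamma(t')=b_i\tilde\gamma_i(t')+\phi_i(t')-\Lambda t',\qquad 0\le t'\le t .
$$

This function starts at $0$. It is nonincreasing between transmissions, and it jumps down when $\gamma_i$ jumps down.

If $\gamma_i$ jumps up at $t'$, then (5) gives $u_i(t')-\gamma_i(t'^-)=M_i$ and $\dot u_i(t'^-)\ge0$. Taking left limits in (9) and using (10),

$$
\Gamma(t')=W_i(t')\le B-\Lambda\theta_i(t')+R_i(t')-\hat bM_i\le B+\frac{\Lambda}{2l_i}-\hat bM_i\le B-\frac{\hat bM_i}2 .
$$

Thus $\Gamma\le(B-\hat bM_i/2)_+$ on $[0,t]$. By (A.1) and (A.2),

$$
\frac{\lambda_i}{l_i}\dot W_i+W_i\le(1-\lambda_i)H_iW_{i-1}+\lambda_i\Gamma\le B-\lambda_i\min\{B,\hat bM_i/2\}.
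$$

The right side is nonnegative and $W_i(0)=0$, so (C.6) follows.

Put $M=\sum_{i\in I}M_i$. If every minimum in (C.6) equals its second argument, then $B_0-B_N\ge\underline\lambda\hat bM/2$. Otherwise $B_N\le(1-\underline\lambda)B_0$. Since $W_0(t)=B_0(t)=(L-\Lambda)t$, both cases give

$$
y_0(t)-y_N(t)\ge B_0(t)-B_N(t)\ge\tfrac12\underline\lambda\min\{Lt,\hat bM\}.
$$

By (C.3), $\Delta\ge c\min\{1,M\}$. For small $\Delta$, this proves $\sum_iM_i\le C\Delta$.

It remains to count the transmissions. By (C.4), for small $\Delta$ some $t\in[T/4,T/2]$ has $A_N(t)\le T/8$. At this time (C.2) gives

$$
W_N(t)\ge LT/8-\Lambda T\ge LT/10 .
$$

Hence $B_i(T)\ge LT/10$ for every $i$. We have $b_i\tilde u_i=y_i-\phi_i\ge W_i$, while (5) gives $|\tilde u_i|\le(\mathcal N_i(T)+1)M_i$ on $[0,T]$. Therefore $\mathcal N_i(T)+1\ge c/M_i$. The Cauchy–Schwarz inequality finishes the proof as in (iii). ∎

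## Appendix D. Proof of Theorem 3

Write $\lambda=\hat b/(b+\hat b)$, so that $\mathcal N^*=N\ln N/\ln(1/\lambda)$. The bounds $|y_i|\le LT$ and (C.2) were proved without any accuracy hypothesis, so they apply here.

**Proof of (i).** Put

$$
\delta_k=\lambda^{\mathcal N_k(T)+1},\qquad Y_j=\max_{j\le k\le N}\ \sup_{[0,T]}|y_k| .
$$

By (C.1), inequality (10) holds for all followers $k>j$ with $C_1Y_j$ in place of $\Lambda$. Apply Lemma 2 to $W_k=\pm y_k-C_1Y_jt_+$, starting from $W_j\le Y_j$. For $i>j$ this gives

$$
Y_i\le\Big(\prod_{j<k\le i}(1-\delta_k)+C_1T\Big)Y_j .
$$

Since $1/\mathrm e+1/100<1/2$, we have $Y_i\le Y_j/2$ whenever $\sum_{j<k\le i}\delta_k\ge1$.

By convexity and the hypothesis on $\mathcal N(T)$,

$$
\sum_k\delta_k\ge N\lambda^{1+\mathcal N(T)/N}\ge\lambda N^\eta .
$$

Each $\delta_k$ is less than $1$. Cut the platoon from the front into consecutive blocks whose sums lie in $[1,2)$, leaving a remainder with sum less than $1$. There are at least $(\lambda N^\eta-1)/2$ blocks. Hence

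$$
Y_N\le LT\,2^{-(\lambda N^\eta-1)/2},
$$

and (7) gives (i).

**Proof of (ii).** Choose $\alpha$ so large that $\rho=\lambda+(1-\lambda)\mathrm e^{-\alpha}$ satisfies $(1+\eta)\ln(1/\rho)>\ln(1/\lambda)$. Take

$$
P=T/2,\qquad n_i=n=\lceil\ln(12N)/\ln(1/\rho)\rceil .
$$

Choose the filter constants so that $S_N\le T/4$, and the observer gains according to A5. Only the first burst of each follower falls in $(0,T]$. Thus $\mathcal N(T)=N(n+1)\le(1+\eta)\mathcal N^*$ for large $N$.

Since $\Sigma_N\le1/2$, Lemma 3 gives $Z_N\ge T/4$ on $[3T/4,T]$. By (C.2), $y_N\ge LZ_N-Lt/100$. Consequently,

$$
\begin{aligned}
v_N(T)-v^*&\ge\frac{LT}4\int_{3T/4}^T\frac{T-t}2\,dt-\frac L{100}\int_0^T\frac32(T-t)\,t\,dt\\
&=LT^3\Big(\frac1{256}-\frac1{400}\Big)>0 .
\end{aligned}
$$

This lower bound is a uniform constant. ∎
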